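\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{An Entropy Threshold for Noise Recovery and Learning Based Output Feedback Control with Finite-Alphabet Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study output feedback quadratic control of a known linear plant with a given initial state, a nonsingular output matrix, and i.i.d. disturbances that take finitely many values. Let $\Lambda$ be the sum of the log-moduli of the unstable eigenvalues, and $\cE$ the entropy rate of the disturbances given the one-step output residuals. We assume a regular sensor noise density, simple unstable eigenvalues, and a separation condition that holds for almost every plant. We prove that the entropy rate of the disturbances given all outputs is $\max\{\cE-\Lambda,0\}$, and that exact recovery is possible if and only if $\cE\le\Lambda$. The same threshold appears in learning, with the sides reversed. When the disturbance values and probabilities are unknown, a single policy has regret $o(T)$ against the optimal nonlinear controller whenever $\cE\ge\Lambda$. For Gaussian sensor noise, at least three values, and almost every plant and alphabet, regret $O(\ln T)$ is attained when $\cE>\Lambda$. For Gaussian sensor noise and a fully actuated nonsingular plant with $\cE<\Lambda$, every policy has linear regret at almost every translate of the alphabet.
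\end{abstract}

\section{Introduction}

A controller that does not know the statistics of its disturbance must learn them while it acts. Tan and Wong \cite{tw} posed this problem for a predator whose prey draws its moves independently from a finite set $\{w_1,\dots,w_M\}$. With exact state measurements every move can be read off, and a sample mean yields regret $O(\ln T)$. With measurements $y(t)=x(t)+v(t)$, $\|v(t)\|\le v_b$, they form the residual $y(t+1)-Ay(t)-Bu(t)$ and impose the spacing condition
\begin{equation}\label{spacing}
\|w_i-w_j\|>2(1+\|A\|)v_b,\qquad i\ne j,
\end{equation}
so that each residual reveals one move. Their bound for this case is relative to a suboptimal controller. Two questions remain. When exactly can the moves be recovered from noisy outputs? When can a learner compete with the optimal controller that knows the statistics?

A scalar example shows what can happen. Let
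\begin{equation}\label{ex}
x(t+1)=\tfrac32x(t)+u(t)+w(t),\qquad x(0)=0,
\end{equation}
where $w(t)$ equals $b$ or $b+1$ with equal probability and the sensor noise is Gaussian with standard deviation $\sigma$. Condition (\ref{spacing}) fails for every $\sigma>0$. Still, for $\sigma\le0.25$, an observer who knows $b$ recovers every move from the output record. A controller that must learn $b$ then has linear regret for almost every $b$. For $\sigma\ge0.44$ recovery is impossible, and sublinear regret is attained for every $b$.

The reason is that an unstable plant amplifies old disturbances, so its later outputs act as check symbols for them. Let $\Lambda$ be the sum of $\ln|\lambda|$ over the unstable eigenvalues. The checks carry at most $\Lambda$ nats per step, and using them requires exact knowledge of the disturbance values. The residuals leave $\cE$ nats per step unresolved. Our main result is that, for almost every plant and any regular sensor noise, none of the checks is wasted: the uncertainty left is exactly $\max\{\cE-\Lambda,0\}$ (Theorem \ref{t1}).

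For these plants, when $\cE\ge\Lambda$, exact knowledge asymptotically gives no help in prediction, and regret $o(T)$ is attainable (Theorem \ref{t2}). With Gaussian sensors and $\cE>\Lambda$, this improves to $O(\ln T)$ for almost every plant and alphabet with $M\ge3$ (Theorem \ref{t3}). With Gaussian sensors, full actuation and nonsingular $A$, the inequality $\cE<\Lambda$ forces linear regret at almost every translate of the alphabet (Theorem \ref{t4}). In all four theorems the initial state is given and the output matrix is nonsingular.

Most regret bounds under partial observation use a linear comparator or Gaussian disturbances \cite{ssh,tp,ye,liu}. For other disturbance laws the optimal filter is in general nonlinear. An empirical Bayes method improves on the Kalman filter in \cite{gmr}, within a restricted class of corrections. The rate $\Lambda$ is familiar from estimation and control over communication channels \cite{sm,nair}. In particular, Sahai and Mitter \cite{sm} isolate the stream of information that accumulates in an unstable process. Those works design a code, whereas here the plant is fixed and must itself be shown to be a good code.

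The closest mathematics comes from fractal geometry. Without sensor side information, entropy formulas of this type are due to Hochman for similarities \cite{h1,h2} and to Rapaport for diagonal matrices with distinct moduli \cite{rap}. Random scalar versions appear in \cite{sss}. We use Hochman's strategy of exponential separation, repeated convolution and the central limit theorem. We run it in the space of output trajectories, which admits the sensor, and add a time-shift argument that handles complex eigenvalues and arbitrary moduli. The logarithmic bound adapts the convolution method of Shmerkin and Solomyak \cite{sh,ss} and the Erd\H{o}s--Kahane counting argument used there. All the versions that we need are proved below.

Section II treats noise recovery and Section III treats learning. Section IV gives examples and Section V concludes. The longer proofs are in the appendices.

{\em Notation}: $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, in nats. For a sequence, $a^N=(a(0),\dots,a(N-1))$. $\Var$ is the trace of the covariance. For a subspace $V$, $\gamma_V$ is an independent standard Gaussian vector in $V$. Brackets $[x]$ denote rounding to the integer lattice in a fixed orthonormal basis. The letters $c,K$ are positive constants that may change between lines and depend on the model, but not on time horizons.

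\section{Noise Recovery from Outputs}

\subsection{Problem Formulation}

The plant and sensor are
\begin{align}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t),
\end{align}
with $x(t),y(t)\in\R^n$. The matrices and $x(0)$ are known. As in \cite{tw}, $C$ is nonsingular, and on replacing $y$ by $C^{-1}y$ we take $C=I$. The $w(t)$ are i.i.d. and take distinct values $w_1,\dots,w_M$ with positive probabilities $p_1,\dots,p_M$. The $v(t)$ are i.i.d. and independent of $w$. The input $u(t)$ is a function of $y^{t+1}$ and, possibly, of an independent random seed.

The effect of $x(0)$ and of the inputs can be subtracted causally. In all information quantities we may therefore take
\[
y(t)=z(t)+v(t),\qquad z(t)=\sum_{j<t}A^{t-1-j}w(j).
\]
The residual $y(t+1)-Ay(t)-Bu(t)$ of the controlled plant is
\begin{equation}
s(t)=w(t)+v(t+1)-Av(t).
\end{equation}
It is stationary and does not depend on the policy. The record $y^{N+1}$ is equivalent to $(v(0),s^N)$. Define
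\begin{equation}
\Lambda=\sum_{|\lambda|>1}\ln|\lambda|,\qquad
\cE=\lim_{N\to\infty}\frac{H(w^N|s^N)}{N},
\end{equation}
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. By subadditivity the limit exists and is an infimum. Condition (\ref{spacing}) forces $\cE=0$. We use the following hypotheses instead.

{\em H1) $v(t)$ has mean zero, a finite fourth moment, and a bounded density $f$ with $\int|f(x+d)-f(x)|dx\le K\|d\|$ for all $d$.

H2) Each eigenvalue $\lambda$ with $|\lambda|>1$ is simple. For its left eigenvector $\ell$ there is $c>0$ such that, for infinitely many $N$,
\begin{equation}\label{sep}
\Big|\sum_{t<N}\lambda^t\ell(w_{i_t}-w_{j_t})\Big|\ge c^N
\end{equation}
for all distinct words $(i_t),(j_t)\in\{1,\dots,M\}^N$.}

Hypothesis H1) covers nondegenerate Gaussian noise and uniform noise on a centered ball or box of any size. Hypothesis H2) does not involve the sensor.

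\subsection{Preparatory Results}

\begin{lemma}\label{l1}
Fix the alphabet. For Lebesgue almost every $A$, all powers $A^m$, $m\ge1$, have simple spectrum, no eigenvalue lies on the unit circle, and H2) holds with (\ref{sep}) valid for all large $N$.
\end{lemma}

\textbf{Proof.} See Appendix \ref{a1}. \hfill$\Box$

For later use we allow side information. Let $(w(t),\chi(t))$ be i.i.d. pairs independent of $v$, and let $\chi$ denote the whole sequence. Outside the proof of Theorem \ref{t3}, $\chi$ may be taken constant. For a square-integrable trajectory $X$ of length $N$, put
\[
\cI(X)=I(X;X+v^N|\chi)=h(X+v^N|\chi)-Nh(v(0)).
\]
All arguments of $\cI$, jointly with $\chi$, are independent of $v$. Write $\cO\xi=(A^t\xi)_{0\le t<N}$ for the response to an initial state $\xi$.

\begin{lemma}\label{l2}
Under H1), the following hold.

(i) If $X_1$, $X_2$ and $(X,\chi)$ are independent, then
\[
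0\le\cI(X+X_1+X_2)-\cI(X+X_1)\le\cI(X+X_2)-\cI(X).
\]

(ii) If $\zeta_1,\zeta_2$ are Gaussian, independent of $(X,\chi)$, and $\Cov\zeta_1\le a\Cov\zeta_2$ with $a\ge1$, then $\cI(X+\cO\zeta_1)\le\cI(X+\cO\zeta_2)+\frac n2\ln a$.

(iii) For any $D$, possibly dependent on $(X,\chi)$,
\[
|\cI(X+D)-\cI(X)|\le K\sum_t(\E\|D(t)\|^2)^{1/4}.
\]
If $D$ is discrete, the left side is also at most $H(D|\chi)$.

(iv) If $D(t)=G_t\xi$, where $\xi\in\R^n$ is random and the $G_t$ are deterministic with $\|G_t\|\le KN^n$, then $|\cI(X+D)-\cI(X)|\le K\ln(1+N+\Var\xi)$.
\end{lemma}

\textbf{Proof.} See Appendix \ref{a2}. \hfill$\Box$

Let $U$ be the unstable subspace of $A$ and $\Pi$ the spectral projection onto it. Negative powers of $A$ are always taken on $U$, where they decay exponentially. Under H2), $U$ is a direct sum of {\em modes}: an invariant line for each real eigenvalue and an invariant plane for each conjugate pair. For a sum $V$ of modes, set
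\[
F_N^V=\cI(z^N+\cO\gamma_V).
\]
The next result is the core of the paper. If the disturbances cannot be recovered, then making the unstable part of the initial state continuous adds nothing to the entropy rate of the outputs.

\begin{proposition}\label{p1}
Assume H1)--H2), and let $\cE_0=H(w(0)|y^\infty,\chi)$. The limits $f_V=\lim_NF_N^V/N$ exist, are nondecreasing in $V$, and satisfy $f_0=H(w(0)|\chi(0))-\cE_0$. If $\cE_0>0$, then $f_0=f_U$.
\end{proposition}

\textbf{Proof.} See Appendix \ref{a3}. \hfill$\Box$

\subsection{Recovery Threshold}

\begin{theorem}\label{t1}
Under H1)--H2),
\begin{gather}
H(w(0)|y^\infty)=\lim_{N\to\infty}\frac{H(w^N|y^N)}N=\max\{\cE-\Lambda,0\},\label{main}\\
\lim_{N\to\infty}\frac{I(v(0);s^N)}N=\max\{\Lambda-\cE,0\}.\label{gap}
\end{gather}
The entire sequence $w^\infty$ is almost surely a function of $y^\infty$ if and only if $\cE\le\Lambda$.
\end{theorem}

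\textbf{Proof.} See Appendix \ref{a4}. \hfill$\Box$

\begin{remark}
Since $\cE\le H(w(0))$, a disturbance of entropy at most $\Lambda$ is recovered through every sensor satisfying H1), however noisy. The decoder knows the model, and no bound on its delay is asserted.
\end{remark}

\section{Output Feedback Control with Learning}

\subsection{Problem Formulation}

Now the values $w_i$ and the probabilities $p_i$ are both unknown to the controller. The cost and the regret are
\begin{align*}
J_T(u)&=\sum_{t=0}^T\E\big[x'(t)Qx(t)+u'(t)Ru(t)\big],\\
Reg_T(u)&=J_T(u)-J_T^*.
\end{align*}
Here $J_T^*$ is the minimum over all output feedback policies that know the laws of $w$ and $v$. Policies may depend on $T$. We assume

{\em H3) $Q>0$, $R>0$, and $(A,B)$ is stabilizable.}

Starting from $P_T(T+1)=L_T(T+1)=0$, define
\begin{align*}
\Upsilon_T(t)&=R+B'P_T(t+1)B,\\
\Omega_T(t)&=A-B\Upsilon_T(t)^{-1}B'P_T(t+1)A,\\
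P_T(t)&=Q+A'P_T(t+1)\Omega_T(t),\\
L_T(t)&=\Omega_T(t)'(P_T(t+1)+L_T(t+1)).
\end{align*}
Under H3), $Q\le P_T(t)\le KI$ and $\Omega_T(t)'P_T(t+1)\Omega_T(t)\le P_T(t)-Q$ for $t\le T$. Hence products of the $\Omega_T(t)$ decay exponentially, and $L_T(t)$ is uniformly bounded.

Let $\mu_w=\E w(t)$ and
\begin{multline*}
k_t(x)=-\Upsilon_T(t)^{-1}B'\big(P_T(t+1)(Ax+\mu_w)\\+L_T(t+1)\mu_w\big).
\end{multline*}
Completion of squares \cite[Proposition 1]{tw} shows that $J_T(u)$ is a policy-independent constant plus $\sum_t\E\|u(t)-k_t(x(t))\|^2_{\Upsilon_T(t)}$, where $\|a\|^2_\Upsilon=a'\Upsilon a$. Let $\hat x(t)=\E[x(t)|y^{t+1}]$. The error $x(t)-\hat x(t)$ does not depend on the policy and is orthogonal to functions of the observations. Therefore
\begin{equation}\label{reg}
Reg_T(u)=\sum_{t=0}^T\E\|u(t)-k_t(\hat x(t))\|^2_{\Upsilon_T(t)}.
\end{equation}

\subsection{Learning Based Control Policy and Regret Analysis}

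We have $A\hat x(t)+\mu_w=Ay(t)+\bar s(t)$ with $\bar s(t)=\E[s(t)|v(0),s^t]$. This suggests the policy
\begin{multline}\label{policy}
\hat u(t)=-\Upsilon_T(t)^{-1}B'\big(P_T(t+1)(Ay(t)+\hat s(t))\\+L_T(t+1)\hat\mu(t)\big).
\end{multline}
Here $\hat\mu(t)$ is the average of the past residuals, $\hat s(t)$ is a prediction of $s(t)$ from $s^t$, and $\hat\mu(0)=0$. The policy has the form used in \cite{tw}, with one sample mean replaced by a predictor. Since $\E\|\hat\mu(t)-\mu_w\|^2\le K/(t+1)$, (\ref{reg}) gives, for $T\ge2$,
\begin{equation}\label{red}
Reg_T(\hat u)\le K\ln T+K\sum_{t=0}^T\E\|\hat s(t)-\bar s(t)\|^2.
\end{equation}

{\em Histogram predictor.} Fix nested finite partitions $\mathcal G_0,\mathcal G_1,\dots$ of the space of pasts $(s(t-1),s(t-2),\dots)$ that generate its Borel sets. Refine slowly enough that $\mathcal G_j$ has at most $j+1$ cells and uses at most $j$ residuals. For $2^j\le t<2^{j+1}$, let $\hat s(t)$ be the average of those $s(i)$, $2^j\le i<t$, whose past lay in the same cell of $\mathcal G_j$ as the current past. Empty averages and $\hat s(0)$ are zero. No knowledge of either noise law is used.

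\begin{theorem}\label{t2}
Assume H1)--H3) and $\cE\ge\Lambda$. With the histogram predictor, $Reg_T(\hat u)=o(T)$.
\end{theorem}

\textbf{Proof.} See Appendix \ref{a5}. \hfill$\Box$

{\em Bayes predictor.} Suppose that $v(t)\sim N(0,Q_v)$ with $Q_v>0$, and that $Q_v$, $M$ and a bound $w_b\ge\max_i\|w_i\|$ are known. Put independent uniform priors on the probability simplex and on $M$ points in the ball of radius $w_b$. Let $\hat s(t)$ be the posterior mean of $s(t)$ given $s^t$.

\begin{theorem}\label{t3}
Let $M\ge3$. For Lebesgue almost every $(A,w_1,\dots,w_M)$, the following holds for all positive probabilities $p_i$, all Gaussian sensor noises with $Q_v>0$, and all $B,Q,R$ satisfying H3). If $\cE>\Lambda$, then with the Bayes predictor
\[
Reg_T(\hat u)=O(\ln T).
\]
The implied constant depends on the model.
\end{theorem}

\textbf{Proof.} See Appendix \ref{a6}. \hfill$\Box$

On the other side of the threshold, an unknown mean is already too much. Translating the alphabet does not change $\cE$.

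\begin{theorem}\label{t4}
Assume H3), $v(t)\sim N(0,Q_v)$ with $Q_v>0$, $A$ nonsingular, $\operatorname{rank}B=n$, and $\cE<\Lambda$. Let the disturbance values be $w_i+b$, and consider any policies, one for each $T$, that know everything except $b$. Then for Lebesgue almost every $b\in\R^n$,
\[
\liminf_{T\to\infty}Reg_T(u)/T>0.
\]
\end{theorem}

\textbf{Proof.} See Appendix \ref{a7}. \hfill$\Box$

\begin{remark}
The threshold needs an exactly known initial state. Suppose instead that $x(0)$ is an independent nondegenerate Gaussian vector, as in \cite[Section III]{tw}. In the proofs of Theorems \ref{t2} and \ref{t3}, $I(v(0);s^N)$ is then replaced by $I(y(0);s^N)\le I(y(0);v(0))<\infty$. So regret $o(T)$ holds under H1) and H3) alone. Regret $O(\ln T)$ holds if, in addition, the sensor noise is Gaussian and $A$ has no eigenvalue on the unit circle.
\end{remark}

\section{Illustrative Examples}

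\begin{example}
Consider (\ref{ex}), where $\Lambda=\ln\frac32>0.405$. If $k$ is the last place where two words differ, then $2^k$ times the sum in (\ref{sep}) is an odd integer. So H2) holds.

For $\sigma\le0.25$, rounding $s(t)$ to the nearer value errs with probability below $0.134$. Fano's inequality gives $\cE<0.40<\Lambda$. The moves are recoverable by Theorem \ref{t1}, and Theorem \ref{t4} applies.

In the other direction, the Gaussian bound on the entropy rate of $s$ gives
\[
\cE\ge\ln2-\frac1{4\pi}\int_0^{2\pi}\ln\Big(1+\frac{1}{4\sigma^2|e^{i\omega}-\frac32|^2}\Big)d\omega.
\]
Since $|e^{i\omega}-\frac32|^2+\frac{21}{16}=|2-\frac34e^{i\omega}|^2$, the right side equals $\Lambda$ at $\sigma^2=4/21$. Hence $\cE>\Lambda$ for $\sigma\ge0.44$. Recovery then fails, and Theorem \ref{t2} applies.

If instead one value has probability at most $0.14$, then $H(w(0))<\Lambda$, and recovery succeeds for every $\sigma$.
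\end{example}

\begin{example}
Hypothesis H2) cannot simply be dropped. Let $A=(1+\sqrt5)/2$, let the alphabet be $\{0,1\}$, and let the sensor noise be Gaussian. Since $A^2=A+1$, the words $100$ and $011$ lead to the same state, so $H(w(0)|y^\infty)>0$. For sufficiently biased probabilities, $\cE\le H(w(0))<\Lambda$, and (\ref{main}) fails.
\end{example}

\section{Conclusions}

For a given initial state and under H1)--H2), the spacing condition (\ref{spacing}) can be replaced by the exact criterion $\cE\le\Lambda$. Under the assumptions of Theorems \ref{t3} and \ref{t4}, the same threshold separates logarithmic from linear regret against the optimal output feedback controller.

We have not bounded the decoding delay or treated repeated unstable eigenvalues in the upper bounds. It also remains to obtain the logarithmic rate for a specified plant such as (\ref{ex}), and to extend the lower bound to non-Gaussian sensors and underactuated plants.

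\appendices

\section{Proof of Lemma \ref{l1}}\label{a1}

For almost every $A$, all powers have simple spectrum and every $w_i-w_j$, $i\ne j$, is a cyclic vector, because each failure is the vanishing of a nonzero polynomial. Then $\ell(w_i-w_j)\ne0$ for every left eigenvector. These properties and the eigenvectors are unchanged when $A$ is replaced by $aA$. By polar coordinates it suffices to treat almost every $a>0$. Only finitely many $a$ put an eigenvalue on the unit circle.

Fix $\lambda$ and a compact interval of $a$ on which $|a\lambda|^{-1}\le\rho<1$. For $aA$, the sum in (\ref{sep}) equals $(a\lambda)^kq(1/(a\lambda))$, where $k\ge0$ and the polynomial $q$ has coefficients bounded by $K$ and $|q(0)|\ge c$. By Jensen's formula, $q$ has at most $k_0$ zeros in the disc of radius $(1+\rho)/2$, with $k_0$ independent of the words. Divide them out by Blaschke factors and apply Harnack's inequality. This gives $|q(\zeta)|\ge c\delta^{k_0}$ for $\delta\le1$, whenever $|\zeta|\le\rho$ and $\zeta$ is at distance at least $\delta$ from those zeros.

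With $\delta=(2M^2)^{-N}$, all pairs of words together exclude a set of $a$ of measure at most $K2^{-N}$. The Borel--Cantelli lemma finishes the proof. \hfill$\Box$

\section{Proof of Lemma \ref{l2}}\label{a2}

(i) With $Y=X+v^N$, the two differences are $I(X_2;Y+X_1+X_2|\chi)$ and $I(X_2;Y+X_2|\chi)$. Apply data processing. This is the Kaimanovich--Vershik inequality \cite{kv}.

(ii) By (i), we may enlarge $\zeta_1$ to $\zeta_2+\zeta_3$, with $\zeta_3$ an independent Gaussian of covariance $(a-1)\Cov\zeta_2$. The increase due to $\zeta_3$ is at most $I(\zeta_3;\zeta_2+\zeta_3)\le\frac n2\ln a$.

(iii) If $D$ is discrete, conditioning on it makes the two entropies equal and lowers each by at most $H(D|\chi)$.

For the first bound, change one coordinate $t$ at a time. Let $S$ collect $\chi$ and the other outputs, and put $d^2=\E\|D(t)\|^2$. Given $(X,D,S)$, let $v_1,v_2$ have densities $f$ and $f(\cdot-D(t))$, and put $Y_i=X(t)+v_i$. By symmetry it suffices to show $h(Y_2|S)-h(Y_1|S)\le K\sqrt d$.

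Couple $v_1,v_2$ maximally, and conditionally independently on the event $\mathcal B$ that they differ. This event has conditional probability $\epsilon(D)\le K\|D(t)\|$, so its probability is $\epsilon\le\min\{1,Kd\}$. Revealing whether $\mathcal B$ occurred costs at most the binary entropy $H_2(\epsilon)$. The difference is therefore at most
\[
H_2(\epsilon)+\epsilon\big(h(Y_2|Y_1,S,\mathcal B)-h(Y_1|Y_2,S,\mathcal B)\big).
\]
The first entropy in parentheses is at most $h(v_2-v_1|\mathcal B)\le\frac n2\ln(K(1+d^2)/\epsilon)$. On $\mathcal B$, given $(X,D,S,v_2)$, the density of $v_1$ is at most $\|f\|_\infty/\epsilon(D)$. By convexity of $x\ln x$, the second entropy is at least $\ln(\epsilon/\|f\|_\infty)$. The total is at most $K\epsilon\ln(K(1+d)/\epsilon)\le K\sqrt d$.

(iv) Round $\xi$ to a grid of mesh $N^{-n-2}$. The rounded vector has entropy at most $K\ln(1+N+\Var\xi)$. Apply the second bound of (iii) to its response and the first bound to the response of the rounding error. \hfill$\Box$

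\section{Proof of Proposition \ref{p1}}\label{a3}

Fix a sum $V$ of modes and write $F_N=F_N^V$. For an independent square-integrable $\xi$, put
\[
\Phi_N(\xi)=\cI(z^N+\cO(\gamma_V+\xi)),\quad\Delta_N(\xi)=\Phi_N(\xi)-F_N.
\]
These depend only on the law of $\xi$, up to translation. By Lemma \ref{l2}(i), $\Delta_N$ is nonnegative and subadditive over independent sums. Also
\begin{equation}\label{onestep}
\Phi_{N+1}(\xi)\le\Phi_N(\xi)+K,
\end{equation}
because each new output is $A$ times the last one plus a residual of bounded variance.

{\em Step 1: Restarts.} A restart at time $t_j$ adds an independent copy $\gamma_j$ of $\gamma_V$ to the state. We claim that restarts at $k$ distinct times raise $\Phi_N(\xi)$ by at most $Kk$, uniformly in $\xi$.

The response to a restart differs from $\cO A^{-t_j}\gamma_j$ only by the terms $A^{t-t_j}\gamma_j$, $t<t_j$. These decay geometrically, so Lemma \ref{l2}(iii) moves each restart to time zero at cost $K$. The covariance of $\gamma_V+\sum_jA^{-t_j}\gamma_j$ is at most $K\Cov\gamma_V$, and Lemma \ref{l2}(ii) proves the claim.

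Start the uncontrolled plant at $\gamma_V$, and let $\theta_N$ be the law of $x(N)$ given its first $N$ outputs and $\chi^N$. One restart at time $N$ and the chain rule give
\begin{equation}\label{super}
F_N+F_L+\E\Delta_L(\theta_N)\le F_{N+L}+K.
\end{equation}
Thus $F_N-K$ is superadditive, and $f_V$ exists and is finite by (\ref{onestep}). Lemma \ref{l2}(ii) gives monotonicity in $V$.

Given $w^t$, the outputs from time $t$ on are a known translate of a fresh copy of $y$. Hence
\begin{equation}\label{chain}
H(w^N|y^N,\chi)=\sum_{j=1}^NH(w(0)|y^j,\chi).
\end{equation}
The terms decrease to $\cE_0$, which proves the formula for $f_0$.

Now assume $\cE_0>0$ and $V\ne U$. Let $W$ be the sum of the modes outside $V$. We show that $f_{V\oplus G}=f_V$ for some mode $G\subset W$. Induction from $V=0$ then gives $f_U=f_0$. Suppose, to the contrary, that
\begin{equation}\label{contra}
f_{V\oplus G}>f_V\quad\text{for every mode }G\subset W.
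\end{equation}

{\em Step 2: A law of large entropy that the outputs hardly detect.} Let $\Pi_V,\Pi_W$ be the spectral projections. For every $\xi$,
\begin{equation}\label{proj}
\Delta_L(\Pi_W\xi)\le\Delta_L(\xi)+K\ln(1+L+\Var\xi).
\end{equation}
Indeed, Lemma \ref{l2}(iv) removes $(I-\Pi)\xi$. To remove $\Pi_V\xi$, write an output trajectory $Y$ in the linear coordinates $(\Pi_VY(0),\,Y-\cO\Pi_VY(0))$. The second coordinate involves neither $\gamma_V$ nor $\Pi_V\xi$. The conditional entropy of the first is at least $h(\gamma_V)$ before the removal, and at most $h(\gamma_V+\Pi_Vv(0))$ after it.

Choose an eigenvalue belonging to $W$, and let $N\to\infty$ along its sequence in H2). The vector $\Pi_Wx(N)=\Pi_Wz(N)$ determines $w^N$, and its possible values are at least $c^N$ apart. Let $L$ be a fixed multiple of $N$, so large that the values of $A^L\Pi_Wx(N)$ are at least $N$ apart.

The entropy of $\Pi_Wx(N)$ under $\theta_N$ is at most $N\ln M$. Its mean is at least $N\cE_0$, by conditioning on $\gamma_V$ and using (\ref{chain}). It therefore exceeds $N\cE_0/2$ with probability bounded below. Moreover, $\E\Var\theta_N\le\E\|w(0)-Av(0)\|^2$, and $\E\Delta_L(\theta_N)=o(N)$ by (\ref{super}). By Markov's inequality and (\ref{proj}), some realization of $\theta_N$ projects to the law of a vector $\xi\in W$ with
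\begin{equation}\label{xi}
H(\xi)\ge N\cE_0/2,\quad\Var\xi\le K,\quad\Delta_L(\xi)=o(L).
\end{equation}

Observe $\xi$ through an auxiliary channel $a(t)=A^t\xi+g(t)$, where the $g(t)$ are independent standard Gaussians in $W$. Put
\begin{align*}
\eta_t&=A^t\xi-\E[A^t\xi|a^{t+1}]=\E[g(t)|a^{t+1}]-g(t).
\end{align*}
Each moment of $\eta_t$ is bounded uniformly in $t$ and $\xi$. The Gaussian capacity bound gives $I(\xi;a(0))\le K$ and
\[
I(\xi;a(t+1)|a^{t+1})\le\tfrac12\|A\|^2\,\E\|\eta_t\|^2.
\]
On the other hand, $a(L)$ determines $\xi$ with error probability $O(N^{-2})$, so Fano's inequality gives $I(\xi;a^{L+1})\ge H(\xi)-K\ge cL$. Hence there is $\beta\in(0,1)$, independent of $N$, such that at least $\beta L$ times $t<L$ satisfy $\E\|\eta_t\|^2\ge\beta$. Call these times {\em active}.

{\em Step 3: Gaussian perturbations are detected.} There are $\kappa>0$ and $m_0$ such that, for every Gaussian $\zeta\in W$ with $\Var\zeta=1$,
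\begin{equation}\label{gauss}
\Delta_m(\zeta)\ge\kappa m,\qquad m\ge m_0.
\end{equation}
To see this, condition on $w(0)$ and discard the first output in $\Phi_{m+1}(\zeta)$. This can only lower the information, and it leaves $m$ outputs with initial state $A\gamma_V+A\zeta$. By Lemma \ref{l2}(ii) and (\ref{onestep}), $\Phi_m(A\zeta)\le\Phi_m(\zeta)+K$, with $K$ independent of the law of $\zeta$. For independent copies $\zeta_j$, subadditivity gives
\[
\Delta_m\Big(\sum_{j<n}A^j\zeta_j\Big)\le n\Delta_m(\zeta)+K.
\]

Choose a unit vector $e\in W$ with $\Cov\zeta\ge ee'/n$, and a mode $G\subset W$ with $\|\Pi_Ge\|\ge1/n$. The projection $\Pi_G$ is a polynomial in $A$, and $\Pi_Ge$, $A\Pi_Ge$ span $G$ with uniformly bounded conditioning. Thus every unit vector of $G$ is a combination of $e,Ae,\dots,A^{n-1}e$ with bounded coefficients. It follows that $\Cov\sum_jA^j\zeta_j\ge c\Cov\gamma_G$. By Lemma \ref{l2}(ii),
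\[
n\Delta_m(\zeta)\ge F_m^{V\oplus G}-F_m^V-K.
\]
There are finitely many modes, so (\ref{contra}) proves (\ref{gauss}).

{\em Step 4: Sums of copies are locally Gaussian.} Fix $m\ge m_0$. For an active $t$ and an integer $\tau$, let $\zeta=A^{-\tau}\eta_t$ and
\[
k_t=\lceil1/\E\|\zeta\|^2\rceil\le k:=\lceil\|A^\tau\|^2/\beta\rceil.
\]
Take $k_t$ independent copies of $(\xi,a^{t+1})$. Let $S$ be the sum of the corresponding copies of $\zeta$, and $\vartheta$ its conditional law given the copies of $a^{t+1}$. We claim that $\tau$ can be chosen, independently of $N$ and $t$, so that
\begin{equation}\label{clt}
\E\|S\|^2\le2,\qquad\E\Delta_m(\vartheta)\ge\kappa m/2.
\end{equation}

Otherwise take a sequence of counterexamples with $\tau\to\infty$. Then $k_t\E\|\zeta\|^2\to1$, and along a subsequence $k_t\E\zeta\zeta'\to\Sigma$, a matrix of trace one. For a sufficiently large fixed $r>4$,
\[
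k_t\E\|\zeta\|^r\le K\|A^\tau\|^2\|A^{-\tau}\|^r\to0.
\]
By H\"older's inequality, $k_t\E\|\zeta\|^4\to0$.

Given the auxiliary observations, the summands of $S$ are independent and centered. The last limit shows that their conditional covariances sum to $\Sigma+o(1)$, and their conditional fourth moments sum to $o(1)$, in probability. By Lyapunov's central limit theorem and convergence of second moments, $\vartheta\to N(0,\Sigma)$ in quadratic Wasserstein distance, in probability. For fixed $m$, $\Delta_m$ is continuous in that distance by Lemma \ref{l2}(iii). Since $\Delta_m\ge0$, (\ref{gauss}) gives $\liminf\E\Delta_m(\vartheta)\ge\kappa m$. This contradiction proves (\ref{clt}).

{\em Step 5: Summation over blocks.} Let $\Xi$ be the sum of $k$ independent copies of $\xi$. Cut $[0,L)$ into blocks $[j,j+m)$ and at most two shorter end pieces. For large $L$, some choice of offset gives at least $\beta L/(2m)$ blocks for which $j+\tau$ is active. Start the plant at $\gamma_V+\Xi$, restart at every cut, and expand the output entropy over the pieces by the chain rule. After subtraction of the sensor entropy, each end piece contributes at least zero.

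For a full block, condition further on all earlier disturbances and all earlier copies of $\gamma_V$. The past outputs then reduce to $O=(A^i\Xi+v(i))_{i<j}$. After a known translation, the outputs $Y$ of the block are those of a fresh plant started at $\gamma_V+A^j\Xi$. Conditioning on $\Xi$ shows that the block contributes at least $F_m$.

If $t=j+\tau$ is active, condition instead on the collection $\mathcal A$ consisting of the auxiliary observations $a^{t+1}$ of the first $k_t$ copies and the values of the other copies. Given $\mathcal A$, $A^j\Xi$ is a known translate of $S$. Also, $Y$ and $O$ are independent given $(\Xi,\mathcal A,\chi)$. Hence
\begin{align*}
&h(Y|O,\mathcal A,\chi)-mh(v(0))\\
&\qquad\ge F_m+\E\Delta_m(\vartheta)-I(\Xi;O|\mathcal A).
\end{align*}
By Lemma \ref{l2}(iii), the last term is at most $K\sum_{i<j}(\E\|A^{i-j}S\|^2)^{1/4}\le K$. Including the cost of the restarts, and taking $m$ large enough that $\kappa m/2\ge K$, we obtain
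\begin{align*}
\Phi_L(\Xi)\ge{}&\Big(\frac Lm-2\Big)F_m+\frac{\beta L}{2m}\Big(\frac{\kappa m}2-K\Big)\\
&-K\Big(\frac Lm+1\Big),
\end{align*}
where $K$ does not depend on $m$, $\tau$ or $k$.

First choose $m$ so large that $(F_m-2K)/m\ge f_V-\beta\kappa/8$. This fixes $\tau$ and $k$. Letting $L\to\infty$ gives $\Delta_L(\Xi)\ge\beta\kappa L/8-o(L)$. But (\ref{xi}) gives $\Delta_L(\Xi)\le k\Delta_L(\xi)=o(L)$. So (\ref{contra}) is false. \hfill$\Box$

\section{Proof of Theorem \ref{t1}}\label{a4}

Take $\chi$ constant and let $\gamma=\gamma_{\R^n}$. By Lemma \ref{l2}(ii) and (iv), replacing $\gamma_U$ by $\gamma$ changes $F^U_{N+1}$ by $O(\ln N)$. With initial state $\gamma$, the outputs map with unit Jacobian to $(\gamma+v(0),s^N)$, and
\[
h(\gamma)\le h(\gamma+v(0)|s^N)\le h(\gamma+v(0)).
\]
With initial state zero they map to $(v(0),s^N)$. Therefore
\begin{equation}\label{d1}
F^U_{N+1}-F^0_{N+1}=I(v(0);s^N)+O(\ln N).
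\end{equation}

Next, for trajectories of length $N$,
\begin{equation}\label{d2}
\cI(\cO\gamma_U)=N\Lambda+O(1).
\end{equation}
For the lower bound, keep only the projection on $U$ of the last output. Its entropy is at least $h(A^{N-1}\gamma_U)=(N-1)\Lambda+h(\gamma_U)$.

For the upper bound, let $D=[A^N\gamma_U]$, and let $e$ be independent and uniform on the unit cube of $U$. Then $H(D)=h(D+e)\le N\Lambda+K$, because $A^{-N}(D+e)$ has bounded variance. Now apply the two bounds of Lemma \ref{l2}(iii) to $\cO A^{-N}D$ and to the remainder, which decays geometrically backward from time $N$.

Applying (\ref{d1}) with $w\equiv0$ and using (\ref{d2}) gives $I(v(0);s^N,w^N)=N\Lambda+O(\ln N)$. By the chain rule,
\begin{equation}\label{d3}
I(v(0);s^N)=N\Lambda-I(v(0);w^N|s^N)+O(\ln N).
\end{equation}
Here $I(v(0);w^N|s^N)=H(w^N|s^N)-H(w^N|y^{N+1})$. Dividing by $N$ and using (\ref{chain}) and (\ref{d1}), we get
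\[
0\le f_U-f_0=\lim_NI(v(0);s^N)/N=\Lambda-\cE+\cE_0.
\]
If $\cE_0>0$, Proposition \ref{p1} gives $\cE_0=\cE-\Lambda$. If $\cE_0=0$, the display gives $\cE\le\Lambda$. This proves (\ref{main}) and (\ref{gap}).

Finally, $\cE_0=0$ means that $w(0)$ is almost surely a function of $y^\infty$. Subtracting its response and repeating recovers every $w(t)$. \hfill$\Box$

\section{Proof of Theorem \ref{t2}}\label{a5}

The first part is a standard universal prediction argument; compare \cite{go}. For vectors $a_i$ with running means $\bar a_i$ and $\bar a_0=0$,
\[
\sum_{i\le k}\Big(1-\frac1i\Big)\|a_i-\bar a_{i-1}\|^2=\min_a\sum_{i\le k}\|a_i-a\|^2.
\]
Apply this in each cell of each epoch. The cumulative squared error of $\hat s$ exceeds that of the best cellwise constants by at most $K(\ln T)^3\max_{t\le T}\|s(t)\|^2$. By the fourth moment bound, this has mean $O(\sqrt T\ln^3T)$.

Extend $s$ to a two-sided stationary sequence. By martingale convergence, the mean square error of $\E[s(t)|\mathcal G_j]$ decreases to that of the best predictor from the infinite past. The latter is at most that of $\tilde s(t)=\E[s(t)|s^t]$. Orthogonality now gives $\sum_{t\le T}\E\|\hat s(t)-\tilde s(t)\|^2=o(T)$.

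Let $\delta$ be the $L^1$ distance between the conditional laws of $s(t)$ given $s^t$ and given $(v(0),s^t)$. By the inequalities of H\"older and Pinsker,
\begin{align*}
\E\|\tilde s(t)-\bar s(t)\|^2&\le(2\E\|s(t)\|^4)^{1/2}(\E\delta^3)^{1/2}\\
&\le K\,I(v(0);s(t)|s^t)^{1/2}.
\end{align*}
These mutual informations sum to $I(v(0);s^{T+1})$, which is $o(T)$ by (\ref{gap}). The Cauchy--Schwarz inequality and (\ref{red}) finish the proof. \hfill$\Box$

\section{Proof of Theorem \ref{t3}}\label{a6}

Assume the conclusions of Lemma \ref{l1}. The spectral density of $v(t+1)-Av(t)$ is then positive definite. So the covariance $\Gamma$ of any number of consecutive terms is block tridiagonal and satisfies $c_0I\le\Gamma\le KI$ for a fixed $c_0>0$. Steps 1--4 prove
\begin{equation}\label{logI}
I(v(0);s^N)=O(\ln N).
\end{equation}
If $U=0$, this follows from (\ref{d3}), so let $d=\dim U\ge1$.

{\em Step 1: Independent blocks.} Cut time into intervals whose lengths alternate between $m-1$ and $1$. Setting $v(t)=0$ at the cuts produces a block diagonal covariance $\Gamma^0\le\Gamma$. Put
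\[
\Gamma^1=(1-1/m)\Gamma^0+(c_0/m)I\le\Gamma.
\]
Let $\chi$ be $w$ plus independent Gaussian noise of covariance $\Gamma^1$. Then $s$ can be realized as $\chi$ plus further independent noise, and the pairs $(w,\chi)$ on different intervals are independent.

On a long interval, $\Gamma-\Gamma^0$ has rank at most $2n$ and bounded norm, so $\ln\det\Gamma-\ln\det\Gamma^1\le K\ln m$. Since $h(\chi)\le h(s)$ on that interval, $\chi$ carries at most $K\ln m$ more information about $w$ than $s$ does. The conditional entropy of its $m-1$ disturbances given $\chi$ is therefore at least $(m-1)\cE-K\ln m$. Fix $m$ so that this exceeds $m\Lambda$.

Let $\bA$ be the restriction of $A^m$ to $U$, and put
\begin{align*}
a_j&=\sum_{i=0}^{m-2}A^{m-1-i}\Pi w(jm+i),\\
b_j&=\Pi w(jm+m-1),\\
X_1&=\sum_{j\ge0}\bA^{-j-1}a_j,\qquad X_2=\sum_{j\ge0}\bA^{-j-1}b_j.
\end{align*}
Let $\nu_1,\nu_2$ be the laws of $X_1,X_2$ given $\chi$. They are independent random measures, and $X=X_1+X_2$ has conditional law $\nu_1*\nu_2$.

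{\em Step 2: The measure $\nu_1$ is almost smooth.} Let $Z_J=\sum_{j<J}\bA^{J-1-j}a_j$. We first show
\begin{equation}\label{full}
H([Z_J]\,|\chi)\ge Jm\Lambda-o(J).
\end{equation}
The plant $\bA$ with disturbances $a_j$ satisfies H2), and $a_j$ determines the disturbances in its interval. Apply Proposition \ref{p1} with an artificial sensor noise $N(0,\sigma^2I)$. Either $f_0=H(a_0|\chi)>m\Lambda$, or $f_0=f_U\ge m\Lambda$ by Lemma \ref{l2}(i) and (\ref{d2}).

The vectors $Z_j-\bA^{j-J}[Z_J]$, $j<J$, are uniformly bounded. Lemma \ref{l2}(iii) and the Gaussian capacity bound give $F_J^0\le H([Z_J]\,|\chi)+KJ/\sigma^2$, with $K$ independent of $\sigma$. As $\sigma$ is arbitrary, (\ref{full}) follows.

For $q>1$ let $S_J=\E\sum_l prob([Z_J]=l\,|\chi)^q$. Then
\begin{equation}\label{submult}
S_{J+L}\le K^{q-1}S_JS_L,
\end{equation}
with $K$ independent of $q$. Indeed, $Z_{J+L}=\bA^LZ_J+\tilde Z_L$, where $\tilde Z_L$ is a copy of $Z_L$ formed from later blocks. Each value of $[Z_{J+L}]$ is compatible with at most $K$ values of $[Z_J]$, which costs a factor $K^{q-1}$. Given $[Z_J]$ and $\chi$, the law of $Z_{J+L}$ is a mixture of translates of that of $\tilde Z_L$. Convexity handles the mixture, and translating the unit grid costs a factor at most $2^{d(q-1)}$. Independence of the blocks gives (\ref{submult}).

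As $q\downarrow1$, $(q-1)^{-1}\ln S_L\to-H([Z_L]\,|\chi)$. Given $\epsilon>0$, first choose $L$ by (\ref{full}) and then $q\in(1,3/2)$. By (\ref{submult}), $S_J\le e^{-(q-1)J(m\Lambda-\epsilon)}$ for all multiples $J$ of $L$.

Add to $[Z_J]$ an independent uniform point of the unit cube and multiply by $\bA^{-J}$. The result is within $K\|\bA^{-J}\|$ of $X_1$, and its conditional density $\rho_J$ satisfies $\E\|\rho_J\|_q^q\le e^{(q-1)J\epsilon}$.

Fix a Schwartz function $\phi$ whose Fourier transform is one on the unit ball and vanishes outside the ball of radius two. Put $\phi_k(x)=2^{kd}\phi(2^kx)$. Take $J$ to be the least multiple of $L$ for which the above distance is at most $2^{-k}$, so that $J\le K_1k+K+L$ with $K_1$ independent of $\epsilon$. Then $|\nu_1*\phi_k|$ is bounded by the convolution of $\rho_J$ with $K2^{kd}(1+2^k\|x\|)^{-d-1}$. By Young's inequality,
\begin{equation}\label{lq}
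\E\|\nu_1*\phi_k\|_q^q\le K_\epsilon e^{(q-1)K_1\epsilon k}.
\end{equation}

{\em Step 3: Fourier decay of $\nu_2$.} Let $d_1=\Pi(w_2-w_1)$ and $d_2=\Pi(w_3-w_1)$. The vector $d_1$ is cyclic for $\bA$. Consider frequencies with $2^{k-1}\le\|\omega\|\le2^{k+1}$. Let $J$ be a fixed multiple of $k$ such that $2^{k+1}\|\bA^{-j}\|\le1$ for $j\ge J$. Call $j<J$ {\em nonresonant} if at least one of
\[
\alpha_j=\omega'\bA^{-j-1}d_1,\qquad\beta_j=\omega'\bA^{-j-1}d_2
\]
is farther than $\delta$ from the integers. We claim that, for small $\delta$, almost every $d_2$ and all large $k$, every such $\omega$ has at least $\delta J$ nonresonant indices.

Restrict $d_2$ to a ball, and count the nearest-integer sequences of $(\alpha_j,\beta_j)$ arising from pairs $(\omega,d_2)$ that violate the claim. By Cayley--Hamilton, each term is a fixed linear combination of the next $d$ terms. The terms with indices $J,\dots,J+d-1$ are bounded. Going backward, each pair of nearest integers has at most $K$ possible values. For small $\delta$ it has only one if $j,\dots,j+d$ are all below $J$ and resonant.

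Including the choice of the nonresonant set, there are at most $Ke^{O(\delta\ln(1/\delta))J}\le K2^{k/2}$ sequences when $\delta$ is small. By cyclicity, each sequence determines $\omega$ up to a bounded error. Its value of $\beta_0$ then confines $d_2$ to a slab of width $K2^{-k}$. The exceptional $d_2$ thus have measure at most $K2^{-k/2}$, and the Borel--Cantelli lemma proves the claim. We discard these null sets for every $m$. They do not depend on the probabilities or on the sensor.

The transform $\hat\nu_2(\omega)$ is a product over $j$. The posterior probabilities of $w_1,w_2,w_3$ in the short intervals are positive and i.i.d. in $j$. For small $\eta>0$, with probability at least $1-e^{-cJ}$, all three exceed $\eta$ at all but $\delta J/2$ indices $j<J$. At each remaining nonresonant index the factor has modulus at most $1-c$. Hence, for some $c_1>0$,
\begin{equation}\label{fourier}
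\E\sup_{2^{k-1}\le\|\omega\|\le2^{k+1}}|\hat\nu_2(\omega)|\le Ke^{-c_1k}.
\end{equation}

{\em Step 4: A density for the convolution.} Put $\psi_k=\phi_k-\phi_{k-1}$, so that $\psi_k=\psi_k*\phi_{k+1}$. Convolution with $\nu_2*\psi_k$ has norm at most $K$ on $L^1$. On $L^2$ its norm is at most $K$ times the supremum in (\ref{fourier}). By Riesz--Thorin, the $q$th power of its norm on $L^q$ is at most $K$ times that supremum to the power $2(q-1)$. Independence, Jensen's inequality, (\ref{lq}) and (\ref{fourier}) give
\[
\E\|\nu_1*\nu_2*\psi_k\|_q^q\le K_\epsilon e^{-(q-1)(2c_1-K_1\epsilon)k}.
\]
Take $\epsilon=c_1/K_1$ and sum the norms over $k$. It follows that $\nu_1*\nu_2$ has a density $\rho$ with $\E\|\rho\|_q^q<\infty$. By Jensen's inequality, $h(X|\chi)>-\infty$.

For $N=Jm$, the vector $\Pi z(N)-\bA^JX$ is uniformly bounded. Writing $D=[\Pi z(N)]$, we get
\[
H(D|s^N)\ge H(D|\chi)\ge h(\bA^JX|\chi)-K\ge N\Lambda-K.
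\]
The pair $(v(0),s^N)$ determines $y(N)=z(N)+v(N)$, so $H(D|v(0),s^N)\le K$. Thus $I(v(0);w^N|s^N)\ge N\Lambda-K$. Now (\ref{d3}) and monotonicity in $N$ prove (\ref{logI}).

{\em Step 5: Regret.} We use the usual passage from redundancy to prediction \cite{cb,hjw}. Let $\mathbb P$ be the true law of $s^{T+1}$ and $\mathbb M$ its prior mixture. Parameters within $1/T$ of the truth have prior mass at least $T^{-K}$. By data processing and $\Gamma\ge c_0I$, the divergence of $\mathbb P$ from each corresponding law is at most $K$ for large $T$. Hence $\mathrm{KL}(\mathbb P\|\mathbb M)=O(\ln T)$. By the chain rule and (\ref{logI}),
\begin{multline*}
\sum_{t\le T}\E\,\mathrm{KL}\big(\mathrm{law}(s(t)|v(0),s^t)\,\|\,\mathbb M(\cdot|s^t)\big)\\
=I(v(0);s^{T+1})+\mathrm{KL}(\mathbb P\|\mathbb M)=O(\ln T).
\end{multline*}

Under the mixture, given $w^{t+1}$ and $s^t$, the residual $s(t)$ is Gaussian with a bounded deterministic covariance and mean $w(t)+\sum_{j<t}G_{tj}(s(j)-w(j))$. The Neumann series shows that the entries of $\Gamma^{-1}$ decay exponentially away from the diagonal, so $\sum_j\|G_{tj}\|\le K$.

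Thus $\mathbb M(\cdot|s^t)$ is a translate of the law of a bounded vector plus an independent Gaussian. It is uniformly sub-Gaussian about its mean $\hat s(t)$. The variational formula for divergence, applied to linear functions, bounds $\|\hat s(t)-\bar s(t)\|^2$ by $K$ times the corresponding divergence above. Now apply (\ref{red}). \hfill$\Box$

\section{Proof of Theorem \ref{t4}}\label{a7}

Fix a unit cube, and let $b$ be uniform on any measurable subset of it with measure at least $T^{-2}$. We show that for large $T$ the average regret exceeds $c_2T$, where $c_2>0$ depends neither on the subset nor on the policy. The set of $b$ in the cube with regret at most $c_2T$ then has measure below $T^{-2}$. The Borel--Cantelli lemma gives the theorem.

{\em Step 1: The outputs keep revealing $b$.} Let $w$ denote the untranslated disturbances. The uncontrolled outputs are $y(t)=z(t)+\sum_{j<t}A^jb+v(t)$, and
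\[
I(b;y^T)=I(b;y^T|w)+I(w;y^T)-I(w;y^T|b).
\]
The last information is at most $TH(w(0))$. The density of $\Pi b$ is at most $KT^2$, and the determinant of $\sum_{j<t}A^j$ on $U$ has modulus at least $ce^{t\Lambda}$ for $t\ge1$. Keeping only $\Pi y(T-1)$ gives $I(b;y^T|w)\ge T\Lambda-K\ln T$. Next,
\[
I(w;y^T)\ge I(w;s^{T-1}|b)-I(b;s^{T-1}|w).
\]
The first term is $T(H(w(0))-\cE)+o(T)$. For the second, put
\[
D(t)=\sum_{j<t}A^j(I-\Pi)b+\big((I-A)|_U\big)^{-1}\Pi b.
\]
This sequence grows polynomially and satisfies $D(t+1)-AD(t)=b$. Given $w$, the residuals are a function of $D+v$, so Lemma \ref{l2}(iv) bounds the second term by $K\ln T$. Altogether,
\begin{equation}\label{reveal}
\sum_{t<T}I(b;y(t)|y^t)\ge(\Lambda-\cE)T-o(T).
\end{equation}

{\em Step 2: From information to filtering error.} Put
\[
\delta_t=\E\big\|\E[x(t)|y^{t+1},b]-\E[x(t)|y^{t+1}]\big\|^2.
\]
For $t\ge1$ let $Y=s(t-1)$, and let $g$ and $\bar g$ be its densities given $(y^t,b)$ and given $y^t$. Both are mixtures of translates of $N(0,Q_v)$. With $\psi=\ln(g/\bar g)$, we have $I(b;y(t)|y^t)=\E\psi(Y)$. Differentiating the Gaussian kernel (Tweedie's formula) gives $\delta_t=\E\|Q_v\nabla\psi(Y)\|^2$.

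Fix $r\ge2$. Outside an event of probability $K/r$, both conditional second moments of $Y$ are at most $r$. In that case $g$ and $\bar g$ lie between $c_r$ and $K$ on the ball of radius $r$, and $\bar g$ gives this ball mass at least $1-1/r$. By Jensen's inequality, the $\bar g$-weighted mean of $\psi$ on the ball is at most $2/r$. Poincar\'e's inequality on the ball then gives
\[
\int_{\|y\|\le r}g\psi\le\frac2r+K_r\Big(\int g\|\nabla\psi\|^2\Big)^{1/2}.
\]

The exceptional event and $\{\|Y\|>r\}$ together have probability at most $K/r$. Also, $\max\{\psi(Y),0\}$ has a bounded second moment, because $g\le K$ and $prob(\bar g(Y)<e^{-a})\le K\varrho^ne^{-a}+K/\varrho^2$ for all $a,\varrho>0$. By Cauchy--Schwarz,
\[
I(b;y(t)|y^t)\le K/\sqrt r+K_r\sqrt{\delta_t}.
\]
Choose $r$ with $K/\sqrt r<(\Lambda-\cE)/2$. Then (\ref{reveal}) gives $\sum_{t<T}\delta_t\ge cT$ for large $T$.

{\em Step 3: Regret.} For $t<T$, the matrix $\Upsilon_T(t)^{-1}B'P_T(t+1)A$ is injective with least singular value bounded below, since $P_T(t+1)\ge Q$, $A$ is nonsingular and $B$ has rank $n$. The input is a function of $y^{t+1}$ and an independent seed. So the $t$th term of (\ref{reg}), averaged over $b$, is at least a constant times the mean conditional variance of $k_t(\hat x(t))$ given these. This is at least
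\[
c\,\delta_t-K\,\E\Var(b|y^{t+1}).
\]
The sample mean of the residuals shows that $\E\Var(b|y^{t+1})\le K/(t+1)$. The average regret is therefore at least $cT-K\ln T$, as required. \hfill$\Box$

\end{document}
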